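\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xc}{x^{\rm c}}
\newcommand{\xs}{x^{\rm s}}
\newcommand{\xa}{x^{\rm a}}
\newcommand{\T}{^\intercal}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Model Increments Reveal the Model:\\ Eavesdropping on Neural Networks in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a federated client can hide its model from an eavesdropper by uploading increments in place of the model. Earlier analyses found positive protection against estimators that add up the intercepted increments. We show that, for neural networks trained by minibatch stochastic gradient descent, this protection disappears once the adversary may use any estimator. Our adversary intercepts an arbitrarily small fraction of one client's uploads and does not know the initialization, the data, or any downlink message. As training converges, it recovers the hidden weights in every direction that the client trains. This holds at every depth, for monotone activations, and despite gradient clipping and Gaussian noise. Under an excitation condition, a softmax classifier is recovered entirely. The speed of the leak depends on the activation. For ReLU, the weights are an explicit function of the second moment of the gradient, which gives an efficient attack whose statistical error does not grow with the batch size. For tanh, no attack has a round complexity polynomial in the batch size and the inverse error.
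\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients keep their data and train a common model by exchanging parameters with a server~\cite{mcmahan}. Research on the privacy of this exchange has concentrated on the data. Training samples can be reconstructed from gradients~\cite{phong,zhu,geiping}, and clipping with added noise is the standard remedy~\cite{abadi}. The trained model is valuable too, and a third party listening to the uplink may want a copy of it.

Maity and Chakrabarti~\cite{source} formulated this problem and compared two ways of uploading. A client may send its local model (FLOP) or the difference between that model and the one it received (FLIP). FLOP offers no protection. For FLIP they obtained a lower bound on the adversary's error that persists even when every upload is intercepted, and they concluded that increments are inherently protective. Related results hold for remote estimation~\cite{tsiamis} and distributed optimization~\cite{maitymai}. More recent work adds secret shifts to the increments, at the price of a secure side channel~\cite{modshift}.

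The bounds in~\cite{source,maitymai} concern prescribed estimators, which sum intercepted or extrapolated increments. A client needs to know what \emph{any} estimator can do. There is some reason for optimism: increments describe a trajectory only up to translation, and in linear regression the translation cannot be recovered (Remark~\ref{rem:hidden}). We show that hidden layers change the answer. The fluctuations caused by minibatch sampling determine where in parameter space the client is. Our contributions are as follows.
\begin{itemize}
\item For networks of any depth with a monotone activation, an eavesdropper asymptotically recovers every trained direction of the hidden weights. Under an excitation condition, FLIP with a softmax classifier is \emph{$0$-protected}. This holds for all positive selection and interception probabilities, batch sizes, and noise levels (Theorem~\ref{thm:zero}), and it extends to convolutional ReLU networks (Corollary~\ref{cor:conv}).
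\item For ReLU networks, we express the weights in closed form through the second moment of the sample gradient, often called the empirical Fisher matrix (Lemma~\ref{lem:closed}). Two least-squares problems then recover the weights. We bound the error in finite time, without assuming that training converges (Theorem~\ref{thm:relu}).
\item For tanh networks, large batches delay every adversary. For each $k$ there is a fixed accuracy that cannot be guaranteed in $B^k$ rounds, where $B$ is the batch size (Theorem~\ref{thm:tanh}).
\end{itemize}

Two known facts enter our attack. The gradient of a single sample reveals the input of each dense layer, as a ratio of weight and bias gradients~\cite{phong,geiping}. Also, the rescaling symmetry of a ReLU neuron constrains its gradient linearly, which underlies the conservation laws of~\cite{du,kunin,marcotte}. These facts have been used to recover data and to study training dynamics. We solve for the \emph{weights}, from averaged and noisy messages, and a quadratic identity supplies the scale that the linear constraint leaves free. Model extraction attacks~\cite{tramer,rolnick,carlini,milli} also recover weights, but they query the network or its input gradients at chosen points, whereas our adversary only listens. Our lower bound follows the classical method of moment matching~\cite{wuyang}.

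{\bf Notation}: As in~\cite{source}, the superscripts ${\rm a}$, ${\rm c}$, ${\rm s}$ refer to the adversary, client, and server. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $(\cdot)^\dagger$ for the pseudoinverse, and $\odot$ for the entrywise product. The vector $\mathbf 1_j$ is the $j$-th standard basis vector. The letter $C$ denotes absolute constants.

\section{Problem Formulation}

Let $\xc_t\in\R^d$ be the model of the monitored client at round $t$, and let $\xa_t$ be the adversary's estimate. Following~\cite{source}, the \emph{protection} is $\E\|\xc_t-\xa_t\|^2$. An algorithm is \emph{$0$-protected} if some adversary drives this quantity to zero.

\subsection{Federated Learning Architecture}

The model $x$ consists of the weights and biases of a network with $L\ge2$ layers of widths $d_1,\dots,d_L$. On input $u\in\R^{d_0}$,
\begin{align*}
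h_0=u,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),
\end{align*}
and the output is $z_L$. The activation $\sigma$ is nondecreasing and Lipschitz. It is continuously differentiable outside a finite set of kinks, at which we set $\sigma'=0$. Examples are ReLU, leaky ReLU, tanh, sigmoid, and softplus.

The client's samples $(u,y)$ follow a compactly supported law $\mathcal D$, which may be uniform on a finite dataset. The loss $\ell(z_L,y)$ has a continuous gradient in $z_L$. Backpropagation computes
\begin{align}\label{eq:backprop}
e_L=\nabla\ell(z_L,y),\qquad e_l=\sigma'(z_l)\odot W_{l+1}\T e_{l+1},
\end{align}
and the sample gradient $g(x;u,y)$ has the blocks $e_lh_{l-1}\T$ and $e_l$. We allow per-sample clipping. It multiplies all $e_l$ by one positive factor, which we absorb into them. Define
\begin{align*}
\bar g(x)=\E_{\mathcal D}[g],\qquad S(x)=\E_{\mathcal D}[gg\T].
\end{align*}
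A softmax classifier is unchanged when the same vector is added to every row of $[W_L~b_L]$. For such classifiers we disregard this component of the error.

At round $t$ the client is selected if $\delta_t=1$. It then starts from the server's model, $x_{t,0}=\xs_t$, and takes $K$ steps
\begin{align*}
x_{t,k+1}=x_{t,k}-\frac{\eta_t}{B}\sum\nolimits_{(u,y)\in\mathcal B_{t,k}}g(x_{t,k};u,y).
\end{align*}
The minibatches $\mathcal B_{t,k}$ are independent, and each consists of $B$ independent draws from $\mathcal D$. The client sets $\xc_{t+1}=x_{t,K}$, and an unselected client keeps its model. Under FLIP it uploads $\xi_t=x_{t,K}-\xs_t$, possibly with Gaussian noise. With $m=KB$, the upload divided by $-K\eta_t$ is
\begin{align}\label{eq:Y}
Y_t=\frac1m\sum_{k=0}^{K-1}\sum_{(u,y)\in\mathcal B_{t,k}}g(x_{t,k};u,y)+\frac{\nu}{\sqrt m}\chi_t .
\end{align}
Here $\chi_t\sim\mathcal N(0,I)$ is independent of the samples, and $\nu=0$ is plain FLIP.

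We assume that all models and local iterates lie in the ball $\|x\|\le R$, where $R\ge1$, and that $\|g\|\le G$ on this ball. We put $\Gamma^2=G^2+\nu^2d$. The aggregation rule and the other clients are arbitrary.

\subsection{Adversary Eavesdropping Model \& Gradient Structure}

An upload is intercepted if $\mu_t=1$. The variables $\delta_t\sim\text{Bernoulli}(p)$ and $\mu_t\sim\text{Bernoulli}(\gamma)$ are all independent, and $p\gamma>0$. Let $\cF_t$ be generated by the whole pattern $(\delta_\tau,\mu_\tau)_{\tau\ge0}$, the history before round $t$, and $\xs_t$. The samples and noise of round $t$ are independent of $\cF_t$.

The adversary knows the architecture, the form of the loss, and the deterministic parameters $K,B,\eta_t,\nu,R,G$. It observes $Y_t$ when $\delta_t\mu_t=1$, and nothing else.

The attack treats one hidden neuron at a time. Fix such a neuron in layer $l$, and let
\begin{itemize}
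\item $w$ be its incoming weights followed by its bias $b$;
\item $v$ be its outgoing weights, a column of $W_{l+1}$;
\item $\beta=b_{l+1}$ be the biases of the next layer.
\end{itemize}
Write $\phi=(h_{l-1},1)$, $z=w\T\phi$, and $e=e_{l+1}$. By \eqref{eq:backprop}, the corresponding subvectors of $g$ are
\begin{align}\label{eq:local}
\begin{aligned}
g_b&=\sigma'(z)\,v\T e, &\qquad g_w&=g_b\,\phi,\\
g_\beta&=e, & g_v&=\sigma(z)\,e.
\end{aligned}
\end{align}
We index blocks of $S$ in the same way, e.g., $S_{v\beta}=\E[g_vg_\beta\T]$. Let $\Pi_w$ be the orthogonal projector onto the range of $S_{ww}$. This range is the span of the gradients $g_w$, so it consists of the directions in which the client trains $w$. We call a model \emph{fully excited} if $S_{ww}\succ0$ for every neuron, including the output neurons.

\begin{remark}\label{rem:hidden}
Some parameters cannot be recovered. A neuron that is inactive on all of the client's data receives zero gradient. Under the squared loss, adding one vector to $b_L$ and to all labels changes no message, so $b_L$ stays hidden. In linear regression, adding $W'u+b'$ to both the model and the labels changes no message, so the entire model stays hidden. \hfill$\blacksquare$
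\end{remark}

\begin{remark}\label{rem:excited}
The condition $S_{ww}\succ0$ says that the vectors $\phi$ of the samples with $g_b\ne0$ span their space. If $u$ has a density, it holds for every first-layer neuron with $\bbP(g_b\ne0)>0$. For a tanh softmax classifier with such inputs, almost every $x$ is fully excited. Indeed, for each label $g_b$ is a nonzero analytic function of $(x,u)$, and the entries of $\phi$ are linearly independent analytic functions of $u$ by Proposition~\ref{prop:alg}. \hfill$\blacksquare$
\end{remark}

\section{Protection Analysis}

We begin with the final protection of a convergent run.

\begin{assumption}\label{as:conv}
The step sizes satisfy $\eta_t\to0$. Almost surely, $\xs_t$ converges to a possibly random $x^*$, and $g(\cdot\,;u,y)$ is continuous at $x^*$ for $\mathcal D$-almost every $(u,y)$.
\end{assumption}

The continuity is automatic for smooth activations. For ReLU it holds if no hidden preactivation at $x^*$ vanishes with positive probability. Let $P^*$ be the law of $g(x^*;u,y)$ for a fresh sample. We first show that averaging and noise do not conceal $P^*$. Approximate minimizers below are taken from fixed countable dense sets, which makes them measurable.

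\begin{lemma}\label{lem:law}
Under Assumption~\ref{as:conv}, the adversary can form probability measures $\hat P_t$ on $\{\|g\|\le G\}$ such that $\hat P_t\to P^*$ weakly, almost surely.
\end{lemma}

\begin{proof}
Condition on the pattern $(\delta_t,\mu_t)$, which almost surely contains infinitely many interceptions. Let $\psi$ be a monomial. At intercepted rounds, $\psi(Y_t)-\E[\psi(Y_t)|\cF_t]$ are martingale differences with bounded variances, so their averages tend to zero almost surely.

The conditional expectation is a fixed function of $(\xs_t,\eta_t)$. To find its limit, fix an outcome satisfying Assumption~\ref{as:conv}. Run the client's procedure from each $\xs_t$ on one auxiliary set of $m$ samples and one noise vector $\chi$. All local iterates lie within $K\eta_tG$ of $\xs_t$, so they tend to $x^*$. Hence \eqref{eq:Y} tends almost surely to
\begin{align*}
Y^*=\frac1m\sum\nolimits_{i=1}^m g^{(i)}+\frac{\nu}{\sqrt m}\chi,\qquad g^{(i)}\ \text{i.i.d.\ with law }P^*.
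\end{align*}
By dominated convergence, $\E[\psi(Y_t)|\cF_t]$ tends to the corresponding moment of $Y^*$. Thus all empirical moments of the intercepted messages converge to those of $Y^*$.

A cumulant of $Y^*$ of order $j$ is $m^{1-j}$ times that of $P^*$, apart from the known term $\nu^2I/m$ when $j=2$. Each moment of $P^*$ is therefore a known polynomial in finitely many moments of $Y^*$. Enumerating the monomials as $\psi_i$, we obtain estimates $M_{t,i}\to\int\psi_i\,dP^*$. Let $\hat P_t$ minimize
\begin{align*}
\sum\nolimits_i2^{-i}\min\Big\{1,\Big|\int\psi_i\,dP-M_{t,i}\Big|\Big\}
\end{align*}
to within $1/t$ over probability measures $P$ on the ball. The value at $P^*$ tends to zero, so every moment of $\hat P_t$ tends to that of $P^*$. Polynomials are dense in the continuous functions on the ball, which gives weak convergence.
\end{proof}

We can now state the main result on the final protection.

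\begin{theorem}\label{thm:zero}
Let Assumption~\ref{as:conv} hold, with any $K,B\ge1$, $\nu\ge0$, and $p\gamma>0$. There is an adversary with the following properties, where all moments are evaluated at $x^*$.
\begin{enumerate}
\item[(i)] Almost surely, for every hidden neuron, $\Pi_w(\hat w_t-w^*)\to0$. Also $\hat v_t\to v^*$ whenever $\E_{\mathcal D}[g_b^2\,ee\T]\succ0$.
\item[(ii)] Suppose that the loss is the softmax cross-entropy without clipping, and that $x^*$ is almost surely fully excited. Then $\xa_t-\xc_t\to0$ almost surely and in mean square. Thus FLIP is $0$-protected.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider a candidate $(w',v')$ and an arbitrary $g\in\R^d$ with $g_bg_\beta\ne0$. Put
\begin{align*}
z'=(w')\T g_w/g_b,\qquad h'=g_v\T g_\beta/\|g_\beta\|^2 .
\end{align*}
Let $\theta(z')$ be the smaller of $1$ and the distance from $z'$ to the kinks, with $\theta\equiv1$ if there are none. Define
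\begin{align*}
\Phi(w',v';g)={}&g_b^2\|g_\beta\|^2\Big[\min\{1,|\sigma(z')-h'|\}\\
&+\theta(z')\min\{1,|g_b-\sigma'(z')(v')\T g_\beta|\}\Big],
\end{align*}
and set $\Phi=0$ when $g_bg_\beta=0$. The bracket is bounded, and $\theta$ vanishes where $\sigma'$ may jump, so $\Phi$ is jointly continuous.

Let $(\hat w_t,\hat v_t)$ minimize $\int\Phi\,d\hat P_t$ to within $1/t$ over the ball of radius $R$. By Lemma~\ref{lem:law} and uniform continuity, this criterion converges uniformly to $\int\Phi\,dP^*$. The limit is nonnegative, and by \eqref{eq:local} it vanishes at $(w^*,v^*)$. Hence every limit point $(w',v')$ of the estimates satisfies $\Phi(w',v';g)=0$ for $P^*$-almost every $g$.

Take a sample for which this holds and $g_b\ne0$. Then $e\neq0$, $z$ is not a kink, and $\sigma'(z)>0$. By \eqref{eq:local}, $z'=(w')\T\phi$ and $h'=\sigma(z)$, so $\sigma(z')=\sigma(z)$. A nondecreasing function with $\sigma'(z)>0$ takes the value $\sigma(z)$ only once. Therefore $z'=z$, and the second term of $\Phi$ then gives $(v'-v^*)\T e=0$. Including the samples with $g_b=0$, we obtain almost surely
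\begin{align*}
(w'-w^*)\T g_w=0,\qquad g_b\,(v'-v^*)\T e=0 .
\end{align*}
Squaring and taking expectations proves (i).

(ii) The hidden layers converge by (i). For the output layer, let $g_U$ be the block of $g$ belonging to $U=[W_L~b_L]$. Let $e$ be its last column, and put $\phi'=g_U\T e/\|e\|^2$. Repeat the argument with the continuous criterion
\begin{align*}
\|e\|^2\min\Big\{1,\min_j\|\mathrm{softmax}(U'\phi')-\mathbf 1_j-e\|\Big\},
\end{align*}
set to zero when $e=0$. For a true gradient, $\phi'=\phi=(h_{L-1},1)$ and $e=\mathrm{softmax}(U^*\phi)-\mathbf 1_y\ne0$. Thus every limit point $U'$ satisfies, almost surely and for some $j$,
\begin{align*}
\mathrm{softmax}(U'\phi)-\mathbf 1_j=\mathrm{softmax}(U^*\phi)-\mathbf 1_y .
\end{align*}
Each side has exactly one negative entry, so $j=y$. It follows that $(U'-U^*)\phi$ has equal entries. The vectors $\phi$ span their space, so $U'-U^*$ has equal rows, which is the component we disregard. Hence $\xa_t\to x^*$. The client is selected infinitely often and $\eta_t\to0$, so $\xc_t\to x^*$ as well. Both sequences are bounded, which gives convergence in mean square.
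\end{proof}

Theorem~\ref{thm:zero} does not contradict the bound in~\cite{source}, which concerns one estimator. It shows that the bound does not extend to all estimators. The proof uses moments of every order and gives no rate. We next show that two moments suffice for ReLU, while no finite number suffices for tanh.

\subsection{ReLU Networks: Recovery in Closed Form}

\begin{lemma}\label{lem:closed}
Let $\sigma(z)=\max\{z,0\}$. For every model, data distribution, loss, and hidden neuron,
\begin{align}\label{eq:normal}
S_{v\beta}\,v=S_{vb},\qquad S_{ww}\,w=S_{wv}\,v .
\end{align}
Moreover, $S_{v\beta}\succeq0$ and $\ker S_{v\beta}\subseteq\ker S_{wv}$. Consequently,
\begin{align}\label{eq:closed}
\Pi_ww=S_{ww}^\dagger\,S_{wv}\,S_{v\beta}^\dagger\,S_{vb}.
\end{align}
\end{lemma}

\begin{proof}
Every sample satisfies
\begin{align}\label{eq:identities}
g_v\,(g_\beta\T v)=g_v\,g_b,\qquad g_w\T w=g_v\T v .
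\end{align}
For the first identity, either $z\le0$ and $g_v=0$, or $z>0$ and $g_b=v\T e$. The second is the rescaling identity of~\cite{du}, and follows from $z\sigma'(z)=\sigma(z)$. Multiplying the second by $g_w$ and taking expectations of both gives \eqref{eq:normal}.

Next, $S_{v\beta}=\E[\sigma(z)ee\T]\succeq0$. If $S_{v\beta}a=0$, then $\sigma(z)(a\T e)^2=0$ almost surely. Hence $g_v\T a=0$ almost surely, and $S_{wv}a=0$. Applying this to $a=v-S_{v\beta}^\dagger S_{vb}$ yields \eqref{eq:closed}.
\end{proof}

To use the lemma at round $t$, the adversary takes the $J$ messages intercepted in rounds $t-n,\dots,t-1$. With $\bar Y$ their mean, it computes
\begin{align}\label{eq:Shat}
\hat S=\bar Y\bar Y\T+\frac mJ\sum\nolimits_\tau(Y_\tau-\bar Y)(Y_\tau-\bar Y)\T-\nu^2I,
\end{align}
or $\hat S=0$ if $J=0$. Stack the vectors $w$ and $v$ of all hidden neurons into $\bw$ and $\bv$. Then \eqref{eq:normal} reads $A\bv=c$ and $H\bw=F\bv$. Here $A,H,F$ are block diagonal with blocks $S_{v\beta},S_{ww},S_{wv}$, and $c$ stacks the vectors $S_{vb}$. With hats denoting the same objects built from $\hat S$, the adversary solves
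\begin{align}\label{eq:ls}
\begin{aligned}
\hat\bv&\in\arg\min\nolimits_{\|\bv'\|\le R}\|\hat A\bv'-\hat c\|,\\
\hat\bw&\in\arg\min\nolimits_{\|\bw'\|\le R}\|\hat H\bw'-\hat F\hat\bv\|.
\end{aligned}
\end{align}
Both problems are convex. The estimate $\xa_t$ takes its hidden layers from $\hat\bw$, takes $W_L$ from $\hat\bv$, and sets $b_L=0$.

Let $\Pi$ be the orthogonal projector that acts as $\Pi_w$ on each hidden $w$, projects each column of $W_L$ onto the range of its $S_{v\beta}$, and removes $b_L$. The range of $S_{v\beta}$ is the span of the gradients $g_v$. Thus $\Pi$ discards only untrained directions and the output bias; see Remark~\ref{rem:hidden}.

\begin{theorem}\label{thm:relu}
Let $\sigma$ be ReLU, let $t\ge n\ge1$, and evaluate $A,H,\Pi$ at $\bar x=\xs_{t-n}$. Suppose that there are constants $\kappa\in(0,G^2]$ and $\omega\ge0$ for which the following hold almost surely. The nonzero eigenvalues of $A$ and $H$ are at least $\kappa$. At every $x$ where the client evaluates a gradient in rounds $t-n,\dots,t-1$,
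\begin{align}\label{eq:drift}
\|\bar g(x)-\bar g(\bar x)\|\le G\omega,\quad \|S(x)-S(\bar x)\|_F\le G^2\omega .
\end{align}
Then
\begin{align}\label{eq:rate}
\E\|\Pi(\bar x-\xa_t)\|^2\le CR^2\Big(\frac{\Gamma^2}{\kappa}\Big)^{4}\Big(\frac1{p\gamma n}+m\omega^2\Big).
\end{align}
If the local iterates of these rounds stay within $\rho$ of $\bar x$, then $\E\|\Pi(\xc_t-\xa_t)\|^2$ obeys the same bound plus $2\rho^2$.
\end{theorem}

\begin{proof}
Let $\varepsilon=\|\hat S-S(\bar x)\|_F$, and let $\bv,\bw$ be the true vectors at $\bar x$. An entry of $S$ occurs at most once in each of $A,c,H,F$. Hence each of these is estimated to within $\varepsilon$, and $\|F\|\le\|S\|_F\le G^2$.

The vector $\bv$ is feasible in \eqref{eq:ls}, with residual at most $2R\varepsilon$. The residual of $\hat\bv$ is no larger, so $\|A(\hat\bv-\bv)\|\le4R\varepsilon$. Let $\Pi_A$ project onto the range of $A$. Lemma~\ref{lem:closed} gives $F=F\Pi_A$, and therefore
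\begin{align*}
\|\Pi_A(\hat\bv-\bv)\|\le\frac{4R\varepsilon}{\kappa},\qquad
\|F(\hat\bv-\bv)\|\le\frac{4RG^2\varepsilon}{\kappa}.
\end{align*}
For every $\|\bw'\|\le R$, the vectors $\hat H\bw'-\hat F\hat\bv$ and $H(\bw'-\bw)$ thus differ by at most $2R\varepsilon+4RG^2\varepsilon/\kappa\le6RG^2\varepsilon/\kappa$. Applying this to $\bw$ and to the minimizer $\hat\bw$ gives $\|H(\hat\bw-\bw)\|\le12RG^2\varepsilon/\kappa$. Together, these bounds yield
\begin{align}\label{eq:stable}
\|\Pi(\bar x-\xa_t)\|\le13RG^2\varepsilon/\kappa^2 .
\end{align}

The distance from $\xa_t$ to any model is at most $3R$. This settles the case $m\omega^2>1$, and also the event $J=0$, whose probability is at most $1/(p\gamma n)$. Otherwise Proposition~\ref{prop:S} bounds the conditional mean of $\varepsilon^2$ by $C\Gamma^4(1/J+m\omega^2)$. Since $J$ is binomial with parameters $n$ and $p\gamma$,
\begin{align*}
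\E[J^{-1};J\ge1]\le2\,\E[(J+1)^{-1}]\le2/(p\gamma n).
\end{align*}
Combining this with \eqref{eq:stable} proves \eqref{eq:rate}. If $J\ge1$, then $\xc_t$ is a local iterate from these rounds, which gives the last claim.
\end{proof}

If the server rests at one model and $K=1$, then $\omega=0$. The error in \eqref{eq:rate} is then $O(1/(p\gamma t))$, with a constant that does not depend on $B$. The theorem also covers training with a constant step size.

\begin{remark}\label{rem:track}
Suppose that the server moves by at most $\Delta\le1$ per round and that $K\eta_tG\le\Delta$, so that $\rho=n\Delta$. Suppose also that $\nabla\ell$ is Lipschitz, and that $\bbP(|z|\le r)=O(r)$ for every hidden neuron, uniformly along the trajectory. A move of length $\rho$ then changes a sample's activation pattern with probability $O(\rho)$. For a fixed pattern, $g$ is Lipschitz in $x$. Hence $\omega=O(n\Delta)$. With $n=\lceil(p\gamma\Delta^2)^{-1/3}\rceil$ and the other parameters fixed, we get
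\begin{align*}
\E\|\Pi(\xc_t-\xa_t)\|^2=O\Big(\big(\Delta/(p\gamma)\big)^{2/3}\Big)
\end{align*}
at every $t\ge n$ for which the eigenvalue condition holds. The adversary can therefore follow the model during training. \hfill$\blacksquare$
\end{remark}

The second identity in \eqref{eq:identities} survives weight sharing. This lets us treat convolutional networks, including the ReLU version of the LeNet-5 architecture used in~\cite{source}. For a convolutional channel, let $w$ be its filter and bias, and let $v$ collect the weights of the next layer that read from it. Full excitation now also requires $S_{ww}\succ0$ for each channel.

\begin{corollary}\label{cor:conv}
Theorem~\ref{thm:zero}(ii) remains true if the dense layers are preceded by convolutional ReLU layers with max or average pooling.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:law} does not use the architecture. Its proof also shows that \eqref{eq:Shat} with $n=t$ converges to $S(x^*)$. The proof of Theorem~\ref{thm:zero} recovers the dense layers however their input is produced.

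For a channel, $g_w\T w$ and $g_v\T v$ both equal the sum, over positions, of the activation times the derivative backpropagated to it. This uses $z\sigma'(z)=\sigma(z)$ and the linearity of pooling once the maximizing positions are fixed. Hence $w=S_{ww}^{-1}S_{wv}v$. Applying this formula from the last convolutional layer to the first recovers every filter. Projecting the estimates onto the ball of radius $R$ keeps them bounded.
\end{proof}

\subsection{Tanh Networks: Large Batches Delay Every Adversary}

Let $\sigma=\tanh$, $K=1$, and $\ell=\frac12\|z_L-y\|^2$, without clipping. In the \emph{instance} $(x,q)$, the server rests at $x$, and the input has density $q$ with respect to the uniform law on $[-1,1]^{d_0}$. The label is $y=z_L(x,u)-r$, where $r$ is uniform on $[-1,1]^{d_L}$ and independent of $u$. Thus $x$ minimizes the client's expected loss. We call $x$ \emph{generic} if, for every $l<L$, the rows of $W_l$ are linearly independent over $\mathbb Q$. Almost every $x$ is generic.

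We use the Edgeworth expansion in total variation~\cite[Thm.~19.5]{br} (see also~\cite{bally}), in the following form. Let a law have bounded support, mean zero, and nonsingular covariance. Suppose that one of its convolution powers has a nonzero absolutely continuous component. Then, for each $s\ge3$, the law of the normalized sum of $B$ independent draws is within $o(B^{-(s-2)/2})$, in total variation, of a signed measure that depends only on $B$ and the moments of order at most $s$.

\begin{theorem}\label{thm:tanh}
For every architecture, generic $x$, and integer $k\ge1$, there is $\varepsilon_k>0$ with the following property. Let $x'$ differ from $x$ only in $W_1$, with $\|x'-x\|=\varepsilon_k$. Then there is a density $\frac12\le q\le\frac32$ such that, for all large $B$ and all $t\le B^k$, every adversary has
\begin{align*}
\E\|\xs_t-\xa_t\|^2\ge\varepsilon_k^2/8
\end{align*}
on at least one of the instances $(x,1)$ and $(x',q)$. This holds even if $p=\gamma=1$ and $\nu=0$.
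\end{theorem}

\begin{proof}
Here $e_L=r$ and $\sigma'=1-\sigma^2$. By \eqref{eq:backprop}, $g$ is a polynomial in $r$ and $(u,h_1,\dots,h_{L-1})$, linear in $r$. Its coefficients depend only on $W_2,\dots,W_L$, so the polynomial is the same for $x$ and $x'$.

Put $s=2k+2$. Choose $D$ so that every monomial in $g$ of degree at most $s$ has degree at most $D$ in $(u,h_1,\dots,h_{L-1})$. Let $\Psi_x(u)$ list all monomials of degree at most $D$ in these variables, including the constant. Integrals below are with respect to the uniform law of $u$. By Proposition~\ref{prop:alg} and analyticity, $M_x=\int\Psi_x\Psi_x\T$ is invertible. For $x'$ near $x$, define
\begin{align*}
q=1+\Psi_{x'}\T M_{x'}^{-1}\int(\Psi_x-\Psi_{x'}).
\end{align*}
Then $\int q\,\Psi_{x'}=\int\Psi_x$, and in particular $\int q=1$. Moreover, $q\to1$ uniformly as $x'\to x$. Choose $\varepsilon_k$ so small that $|q-1|\le\frac12$. The laws of $g$ in the two instances now have the same moments up to order $s$.

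Both laws have mean zero and are supported on the range $V$ of their common covariance, which is nonsingular on $V$. In either instance write $g=T(u)r$. The range of $T(u)$ lies in $V$ almost surely, and no proper subspace of $V$ has this property. Hence, for $N=\dim V$ independent inputs, the ranges of $T(u_1),\dots,T(u_N)$ span $V$ with positive probability. Given such inputs, $\sum_iT(u_i)r_i$ has a density on $V$. So the $N$-th convolution power has a nonzero absolutely continuous component.

The Edgeworth expansions of the two laws on $V$ coincide. The laws of one message therefore differ by $o(B^{-k})$ in total variation, and noise or erasures cannot increase this distance. Messages of different rounds are independent. For large $B$ and $t\le B^k$, the laws $Q,Q'$ of the adversary's observations thus satisfy $\int\min\{dQ,dQ'\}\ge\frac12$. Finally, $\|\xa_t-x\|^2+\|\xa_t-x'\|^2\ge\varepsilon_k^2/2$. Integrating against $\min\{dQ,dQ'\}$ shows that the two mean-square errors sum to at least $\varepsilon_k^2/4$.
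\end{proof}

The number $\varepsilon_k$ and the two instances do not depend on $B$. Since $k$ is arbitrary, no polynomial in $B$ and the inverse error bounds the number of rounds needed. The two instances even have the same matrix $S$, so there is no analogue of \eqref{eq:closed} for tanh. The delay is nevertheless finite. For almost every $x$, the argument of Remark~\ref{rem:excited} gives $S_{ww}\succ0$ in the first layer, and Theorem~\ref{thm:zero}(i) recovers $W_1$ for each fixed $B$.

\section{An Illustrative Example}

Consider the network $u\mapsto3\max\{2u-1,0\}$, so that $w=(2,-1)$ and $v=3$. Let $u$ be uniform on $\{0,1,2\}$. Use the squared loss, with a residual $e=\pm1$ that is symmetric and independent of $u$. For $u=0,1,2$, respectively,
\begin{align*}
g_w=(0,0),\ (3,3)e,\ (6,3)e,\qquad g_v=0,\ e,\ 3e .
\end{align*}
Suppose that the server rests at this model, $K=1$, and $\nu=0$. The increments have mean zero, so summing them does not correct a wrong initial guess. However, $B\,\E[Y_tY_t\T]=S$ for every $B$, and
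\begin{align*}
S_{v\beta}=\tfrac43,\quad S_{vb}=4,\quad
S_{ww}=\begin{bmatrix}15&9\\9&6\end{bmatrix},\quad
S_{wv}=\begin{bmatrix}7\\4\end{bmatrix}.
\end{align*}
The first equation in \eqref{eq:normal} gives $v=3$. The second becomes $S_{ww}w=(21,12)$, whose solution is $w=(2,-1)$.

\section{Conclusion}

Uploading increments does not give a neural network lasting protection under minibatch training. The sampling fluctuations of one client reveal the weights that it trains, even when interceptions are rare and the uploads are noisy. For ReLU networks the leak occurs in the second moment, and larger batches do not slow it. For tanh networks, large batches provably delay it.

Our results concern plain stochastic gradient steps with independent samples. They do not cover the full-batch steps used for exposition in~\cite{source}, complete passes over a dataset, control variates, or adaptive optimizers. The bound \eqref{eq:rate} can require many rounds when $\kappa$ is small, and we have not tested the attack numerically. Determining the exact rate for smooth activations remains open.

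\appendix

\subsection{Some Useful Results}

\begin{proposition}\label{prop:S}
Suppose that \eqref{eq:drift} holds and $m\omega^2\le1$. Conditionally on any pattern $(\delta_\tau,\mu_\tau)$ with $J\ge1$,
\begin{align*}
\E\|\hat S-S(\bar x)\|_F^2\le C\Gamma^4(1/J+m\omega^2).
\end{align*}
\end{proposition}

\begin{proof}
Write $V_\tau=\sqrt m\,(Y_\tau-\bar g(\bar x))=Z_\tau+D_\tau$, where
\begin{align*}
Z_\tau&=\frac1{\sqrt m}\sum_k\sum_{\mathcal B_{\tau,k}}\big(g(x_{\tau,k};u,y)-\bar g(x_{\tau,k})\big)+\nu\chi_\tau,\\
D_\tau&=\frac{\sqrt m}{K}\sum\nolimits_k\big(\bar g(x_{\tau,k})-\bar g(\bar x)\big).
\end{align*}
By \eqref{eq:drift}, $\|D_\tau\|\le\sqrt m\,G\omega\le G$.

A vector martingale $X_i$ that starts at zero and has increments of norm at most $a$ satisfies
\begin{align*}
\E\|X_i\|^4\le\E\|X_{i-1}\|^4+8a^2\,\E\|X_{i-1}\|^2+3a^4 .
\end{align*}
Since $\E\|X_i\|^2\le ia^2$, this gives $\E\|X_N\|^4\le4N^2a^4$. Apply this to the sample terms, taken in the order drawn, and use $\E\|\chi_\tau\|^4\le3d^2$. With bars on $Z$ and $V$ denoting averages over the $J$ messages, we get
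\begin{align}\label{eq:fourth}
\E\|Z_\tau\|^4\le C\Gamma^4,\qquad \E\|\bar Z\|^4\le C\Gamma^4/J^2 .
\end{align}

Let $\Sigma(x)=S(x)-\bar g(x)\bar g(x)\T$. Orthogonality of martingale increments gives
\begin{align*}
\E[Z_\tau Z_\tau\T|\cF_\tau]=\nu^2I+\frac1K\sum\nolimits_k\E[\Sigma(x_{\tau,k})|\cF_\tau].
\end{align*}
By \eqref{eq:drift}, this is within $3G^2\omega$ of $\nu^2I+\Sigma(\bar x)$ in Frobenius norm. Substituting $Y_\tau=\bar g(\bar x)+V_\tau/\sqrt m$ into \eqref{eq:Shat} now yields
\begin{align*}
\|\hat S&-S(\bar x)\|_F\le\Big\|\frac1J\sum\nolimits_\tau\big(Z_\tau Z_\tau\T-\E[Z_\tau Z_\tau\T|\cF_\tau]\big)\Big\|_F\\
&+3G^2\omega+\frac1J\sum\nolimits_\tau\big(2\|Z_\tau\|\|D_\tau\|+\|D_\tau\|^2\big)\\
&+2G\|\bar V\|+\|\bar V\|^2 .
\end{align*}
The first term averages martingale differences, so its $L^2$ norm is at most $C\Gamma^2/\sqrt J$ by \eqref{eq:fourth}. The second line has $L^2$ norm at most $C\Gamma^2\sqrt m\,\omega$. The $L^4$ norm of $\bar V$ is at most $C\Gamma(J^{-1/2}+\sqrt m\,\omega)$, and the factor in parentheses is at most $2$. So the last line has $L^2$ norm at most $C\Gamma^2(J^{-1/2}+\sqrt m\,\omega)$. Adding and squaring completes the proof.
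\end{proof}

\begin{proposition}\label{prop:alg}
Let $\sigma=\tanh$ and let $x$ be generic. Then the entries of $(u,h_1,\dots,h_{L-1})$, as functions of $u$, are algebraically independent over $\R$.
\end{proposition}

\begin{proof}
We use Ax's theorem~\cite[Thm.~3]{ax}, applied to the fraction field of the real-analytic functions of $u$. It states the following. If no nontrivial rational combination of $f_1,\dots,f_N$ is constant, then the field generated by the $f_i$ and $\exp(f_i)$ has transcendence degree over $\R$ at least $N$ plus the generic rank of the Jacobian of $(f_1,\dots,f_N)$.

Let $\varrho=\operatorname{rank}W_1$. After an invertible linear change of the input, the network depends only on $u'=(u_1,\dots,u_\varrho)$. The remaining coordinates are free variables, so it suffices to treat $(u',h_1,\dots,h_{L-1})$.

Suppose inductively that the entries of $(u',h_1,\dots,h_{l-1})$ are algebraically independent, where $l<L$. If $\sum_{j\le l}c_j\T z_j$ is constant for rational vectors $c_j$, then comparing coefficients gives $c_j\T W_j=0$ for every $j$. Genericity forces $c_j=0$. Ax's theorem therefore applies to the $N=d_1+\dots+d_l$ entries of $(2z_1,\dots,2z_l)$, whose Jacobian has rank $\varrho$.

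Entrywise, $\exp(2z_j)=(1+h_j)/(1-h_j)$. The field in Ax's theorem is thus contained in $\R(u',h_1,\dots,h_l)$. The latter has $N+\varrho$ generators and transcendence degree at least $N+\varrho$, so its generators are algebraically independent. This completes the induction.
\end{proof}

\end{document}
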